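\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\bond}{\mathsf{bond}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\LL}{\mathsf{LL}}
\newcommand{\LR}{\mathsf{LR}}
\newcommand{\RL}{\mathsf{RL}}
\newcommand{\RR}{\mathsf{RR}}

\title{Ride Sharing with Requests along Edges:\\ NP-Hardness at Treewidth Two and Linear Time for Bounded Bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

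\begin{abstract}
A vehicle of unlimited capacity must travel between two given nodes of an edge-weighted graph, carrying each requested object from its origin to its destination. Fanelli and Greco proved that finding a cheapest ride is $\NP$-hard on trees. They asked what happens on trees, and on graphs of bounded treewidth, if every request joins the two endpoints of an edge. We answer both questions. With such requests the problem takes linear time on trees, but it is $\NP$-hard on graphs of treewidth $2$, even with unit weights. On the positive side, it takes linear time whenever the bonds (minimal edge cuts) of the graph have bounded size. This is the exact frontier among all graph parameters that are minor-monotone and stay bounded under edge substitution: either bounding the parameter bounds the bonds, or the problem is $\NP$-hard for a fixed value of the parameter.
\end{abstract}

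\section{Introduction}

Pickup and delivery problems differ from the traveling salesman problem in that the order of the visits matters. In their simplest form there is one vehicle of unlimited capacity, and the only constraint is that each object be collected before it is delivered. This constraint alone changes the role of the network. The traveling salesman problem is solvable in linear time on graphs of bounded treewidth~\cite{BCKN}. In contrast, Fanelli and Greco~\cite{FG} showed that this \emph{ride sharing} problem is polynomial on paths and cycles, but $\NP$-hard on trees of maximum degree $3$.

Their reduction encodes an arbitrary digraph in requests between the leaves, so its difficulty comes from requests that ignore the shape of the network. Accordingly, they close their paper by proposing to study requests whose origin and destination are adjacent, and they ask for the complexity of this case on trees and on graphs of bounded treewidth. We call such scenarios \emph{local}. An edge of very large weight can carry a request without ever being traversed. So the question is also whether ride sharing is tractable when the network and the requests \emph{together} form a graph of small width.

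One might expect a positive answer, since only the first and the last visit of each node matter, and only adjacent nodes are compared. However, the vehicle may have to cross a small separator many times, and the two sides must agree on the order of the crossings. We show that this obstacle is real, and we identify a structural condition that removes it. All the following results concern local scenarios.

\begin{itemize}
\item[$\blacktriangleright$] Optimal rides can be computed in linear time on trees, while the problem is $\NP$-hard on graphs of treewidth $2$ (Theorem~\ref{thm:hard}). Hardness holds with unit weights, and it also holds for maximum degree $3$ with weights in $\{0,1\}$. This settles the question of~\cite{FG} for every pair of bounds on the treewidth and the degree. A variant of the proof gives hardness on weighted graphs of treedepth at most $8$.

\item[$\blacktriangleright$] Optimal rides can be computed in linear time on graphs whose bonds have bounded size (Theorem~\ref{thm:bond}). These graphs include trees, cacti, and the subdivisions of any fixed graph. They also include $2$-connected graphs with arbitrarily many junctions, such as rings of bounded-size subnetworks.

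\item[$\blacktriangleright$] The two results match (Theorem~\ref{thm:dichotomy}). Consider any graph parameter that is minor-monotone and stays bounded under edge substitution, as treewidth, pathwidth and treedepth do. If bounding the parameter bounds the size of the bonds, then the problem takes linear time for each fixed value. Otherwise it is $\NP$-hard for some fixed value.
\end{itemize}

\noindent Section~\ref{sec:prelim} gives the definitions and deals with trees. Hardness is proved in Section~\ref{sec:hard}. The algorithm and the dichotomy are in Section~\ref{sec:bond}. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}.

\section{Ride Sharing Scenarios}\label{sec:prelim}

\subsection{Formal Framework}

We use the model of~\cite{FG}. Let $G=(V,E,w)$ be a connected undirected graph with non-negative rational edge weights. A \emph{ride} is a walk in $G$, possibly consisting of one node. Its \emph{cost} is the total weight of its edges, counted with multiplicity. A \emph{request} is a pair $(s,t)$ of nodes. A sequence of nodes $\pi_1,\dots,\pi_k$ \emph{satisfies} it if $\pi_i=s$ and $\pi_{i'}=t$ for some $i\le i'$. A \emph{scenario} is a tuple $\R=\langle G,(s_0,t_0),\C\rangle$, where $\C$ is a set of requests. A ride is \emph{feasible} if it goes from $s_0$ to $t_0$ and satisfies every request in $\C$. It is \emph{optimal} if it is feasible and of minimum cost.

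\begin{definition}
A scenario is \emph{local} if $\{s,t\}\in E$ or $s=t$, for each $(s,t)\in\C$.
\end{definition}

A request $(s,s)$ just asks for a visit to $s$. Our algorithms allow such requests, and our hardness proofs do not use them. Running times count arithmetic operations.

Auxiliary graphs may have parallel edges, but no loops. In particular, contractions keep parallel edges and delete loops. A \emph{bundle} is a graph with two nodes and at least one edge. A \emph{bond} of a connected graph is the set of edges between the two parts of a partition of its nodes into two non-empty connected sets. We write $\bond(G)$ for the largest size of a bond. Equivalently, this is the number of edges of the largest bundle that is a minor of $G$. Hence it does not increase when passing to a connected minor.

To \emph{substitute} a connected graph $P$ for an edge $\{u,v\}$ means to delete the edge and to identify two distinct nodes of a new copy of $P$ with $u$ and $v$.

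\subsection{Basic Complexity Results}

The decision version of the problem is in $\NP$, because some optimal ride consists of at most $2|\C|+1$ shortest paths.

Local scenarios decompose along the \emph{blocks} of $G$, that is, its bridges and its maximal $2$-connected subgraphs. For a block $B$ and a node $v$, let $\pr_B(v)$ be the node at which every path from $v$ first meets $B$. Let $\R_B$ be the scenario on $B$ obtained by applying $\pr_B$ to $s_0$, to $t_0$, and to all requests. It is again local.

\begin{lemma}\label{lem:blocks}
The optimal cost of a local scenario $\R$ is the sum of the optimal costs of the scenarios $\R_B$. Optimal rides for the latter can be combined into an optimal ride for $\R$ in linear time.
\end{lemma}
\begin{proof}
Apply $\pr_B$ to a feasible ride and merge consecutive equal nodes. The result is feasible for $\R_B$, and it uses exactly the steps that the ride takes in $B$. So the sum is a lower bound.

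Conversely, the blocks with $\pr_B(s_0)\ne\pr_B(t_0)$ form a chain from $s_0$ to $t_0$. Concatenate their optimal rides; if there are no such blocks, start from the one-node ride $s_0$. Root the block structure at $s_0$ and process the other blocks top-down. Let $B$ be one of them, and let $v=\pr_B(s_0)$. If $\R_B$ has no request other than $(v,v)$, skip $B$. Otherwise, either $v=s_0$ or $(v,v)$ is a request of the parent block, which therefore was not skipped. So the current ride visits $v$, and we insert there the closed optimal ride for $\R_B$.

Insertions do not invalidate satisfied requests. Every request of $\R$, except possibly $(s_0,s_0)$, lies in a block that is not skipped. Hence the final ride is feasible, and its cost is the sum.
\end{proof}

All scenarios $\R_B$ can be built in linear time by traversing the block structure. On a tree each block is an edge, and we get the answer to the first question of~\cite{FG}.

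\begin{corollary}
Local scenarios on trees can be solved in linear time. An edge of the path from $s_0$ to $t_0$ is traversed three times if it carries a request directed towards $s_0$, and once otherwise. Any other edge is traversed twice if it separates a node of some request from $s_0$, and is unused otherwise.
\end{corollary}

\section{Optimal Rides on Graphs of Bounded Treewidth}\label{sec:hard}

This section is devoted to the following result.

\begin{theorem}\label{thm:hard}
Deciding whether a scenario has a feasible ride within a given cost is $\NP$-complete, even if $s_0=t_0$, every request joins the two endpoints of an edge, and any one of the following restrictions is imposed:
\begin{enumerate}
\item[(1)] $G$ has treewidth $2$ and pathwidth at most $6$, and all weights are $1$;
\item[(2)] $G$ has treewidth $2$ and maximum degree $3$, and all weights are in $\{0,1\}$;
\item[(3)] $G$ has treedepth at most $8$, and the weights are polynomially bounded positive integers.
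\end{enumerate}
\end{theorem}

We first show that local requests can prescribe how an Euler tour first enters a node and how it last leaves it. Combined with flow conservation, such prescriptions force a long sequence of arcs to be used in a fixed order. We then use these sequences to encode a covering problem.

\subsection{From Euler Tours to Rides}

Let $D$ be a directed multigraph with $M$ arcs and a distinguished node $a$. Some arcs not entering $a$ are marked as \emph{opening}, and some arcs not leaving $a$ are marked as \emph{closing}. An Euler tour from $a$ to $a$ is \emph{admissible} if each opening arc is the first arc of the tour to enter its head, and each closing arc is the last arc of the tour to leave its tail.

Define a scenario $\R(D)$ with $s_0=t_0=a$ as follows. Each arc $e=(u,v)$ is replaced by its \emph{lane}, an undirected path $u,e^-,e^+,v$ with three edges of weight $1$. The lane carries these requests:
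\begin{itemize}
\item $(e^-,e^+)$;
\item $(v,e^+)$, if some other arc entering $v$ is opening;
\item $(e^-,u)$, if some other arc leaving $u$ is closing.
\end{itemize}

\begin{lemma}\label{lem:lanes}
$\R(D)$ has a feasible ride of cost at most $3M$ if, and only if, $D$ has an admissible tour.
\end{lemma}
\begin{proof}
A feasible ride is closed, so it traverses the three edges of a lane with multiplicities of the same parity. If they are even, at most one is zero, because both inner nodes must be reached from $a$. The lane then costs at least $4$. If they are odd, the lane costs at least $3$, with equality only if each edge is used once.

A feasible ride of cost at most $3M$ therefore runs through each lane exactly once. By the request $(e^-,e^+)$, it does so in the direction of $e$. Hence it follows an Euler tour of $D$.

Now take the ride that follows any Euler tour. It costs $3M$ and satisfies all requests $(e^-,e^+)$. For $v\ne a$, it satisfies $(v,e^+)$ exactly when $e$ is not the first arc entering $v$. For $u\neq a$, it satisfies $(e^-,u)$ exactly when $e$ is not the last arc leaving $u$. So it is feasible exactly when the tour is admissible.
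\end{proof}

\subsection{Towers}

\begin{definition}\label{def:tower}
Let $x\ge1$ and $g\ge0$ be integers, and put $n=x+g$. A \emph{tower} with \emph{height} $x$, \emph{gain} $g$ and \emph{foot} $v_0\ne a$ consists of new nodes $v_1,\dots,v_n$ and of the following arcs:
\begin{itemize}
\item for $g<i\le n$, an opening arc $(a,v_i)$, called \emph{loan} $i$;
\item for $1\le i\le n$, a closing arc $(v_i,a)$, called \emph{repayment} $i$;
\item for $1\le i\le n$, exactly $n-i+1$ arcs $(v_{i-1},v_i)$ and $\min\{x,n-i+1\}$ arcs $(v_i,v_{i-1})$.
\end{itemize}
No other arc touches $v_1,\dots,v_n$.
\end{definition}

There are $x$ loans and $x+g$ repayments. The remaining arcs are exactly those needed to continue from each loan to the foot, and to reach each repayment from the foot.

\begin{lemma}\label{lem:tower}
In an admissible tour, all loans of a tower precede all its repayments.
\end{lemma}
\begin{proof}
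No arc incident with $v_i$ is used after repayment $i$. For $i>g$, no such arc is used before loan $i$. In particular, loan $i$ precedes repayment $i$. Let $X_i=\{v_{i+1},\dots,v_n\}$.

Let $g<i<n$, and consider the part of the tour before loan $i$. It is a closed walk from $a$ that avoids $v_i$. It enters $X_i$ only by loans and leaves it only by repayments. So, among the indices larger than $i$, it uses equally many loans and repayments. Each used repayment has its own loan used, and hence the two sets of indices coincide. Repayment $i+1$ is not used, because the arcs between $v_i$ and $v_{i+1}$ are still unused. Thus loan $i+1$ is not used either. This shows that the loans occur in increasing order.

Next let $1\le i<n$, and consider the part of the tour after repayment $i$. It too is a closed walk from $a$ that avoids $v_i$, so it contains equally many loans and repayments with indices larger than $i$. If it contains a loan, it contains the repayment with the same index. Again the two sets of indices coincide. It does not contain a loan $i+1$, because $v_{i+1}$ has already been entered from $v_i$. Thus it does not contain repayment $i+1$. This shows that the repayments occur in decreasing order.

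The last loan and the first repayment both have index $n$, and the lemma follows.
\end{proof}

\begin{example}
For $x=2$ and $g=1$, the arcs between $a$ and the tower are used in the order $(a,v_2)$, $(a,v_3)$, $(v_3,a)$, $(v_2,a)$, $(v_1,a)$. Between the two loans, the tour must get back to $a$ by an arc outside the tower. In general, a tower borrows at least $x-1$ returns to $a$ from the rest of the graph before it offers any of its own. \hfill$\lhd$
\end{example}

\subsection{The Reduction}

An instance of \textsc{Interval Cover} has positions $1,\dots,m$ with demands $d_1,\dots,d_m$, a set $J$ of tasks, and a budget $\bar p$. Task $j$ has an interval $[l_j,r_j]$ of positions, a size $q_j$ and a price $p_j$. All numbers are non-negative integers. A \emph{cover} is a set $S\subseteq J$ such that
\[
\sum_{j\in S}p_j\le\bar p\qquad\text{and}\qquad \sum_{j\in S:\ l_j\le i\le r_j}q_j\ge d_i\quad\text{for each position } i.
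\]
We put $p^*=\sum_{j\in J}p_j$, and we may assume that $\bar p\le p^*$.

\begin{fact}[\cite{BSW,CWMX}]\label{fact:ufp}
Deciding whether a cover exists is $\NP$-hard, even if all numbers are written in unary.
\end{fact}

The cited papers prove strong $\NP$-hardness of the packing form, known as unsplittable flow on a path. There one seeks tasks of total price at least a given target, whose total size at each position $i$ is at most a capacity $u_i$. A set is such a packing exactly when its complement is a cover, with $d_i=\max\{0,\sum_{j:\,l_j\le i\le r_j}q_j-u_i\}$ and with $\bar p$ equal to $p^*$ minus the target.

Given an instance, define
\[
U=p^*+1,\qquad W=U\sum_{j\in J}q_j+p^*+1,\qquad R_i=\sum_{j:\ r_j<i}q_j\quad(1\le i\le m+1).
\]
The digraph $D$ has nodes $a$ and $b$, a node $f_j$ for each task $j$, and the towers in the table below. The towers $Q_i$ are called \emph{checkpoints}. The towers $A_j,B_j,Z_j$ \emph{belong} to task $j$.

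\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
tower & foot & level & gain\\ \hline\hline
$Q_i$ \ ($1\le i\le m$) & $b$ & $(i-1)W+U(R_i+d_i)$ & $W$\\
$Q_{m+1}$ & $b$ & $mW+UR_{m+1}+p^*-\bar p$ & $W$\\
$A_j$ & $f_j$ & $(l_j-1)W$ & $Uq_j$\\
$B_j$ & $f_j$ & $r_jW$ & $p_j$\\
$Z_j$ & $f_j$ & $(m+1)W$ & $0$\\ \hline
\end{tabular}
\end{center}

Let $\Gamma$ be the total gain of all towers, and let $K=8\Gamma+4$. The height of each tower is $K$ plus its \emph{level}. Finally, $D$ has the following unmarked arcs:
\begin{itemize}
\item $K-1$ arcs $(b,a)$ and $K-1+\Gamma$ arcs $(a,b)$;
\item for each task $j$, $2(K+\Gamma)$ arcs $(f_j,b)$ and $2(K+\Gamma)+Uq_j+p_j$ arcs $(b,f_j)$.
\end{itemize}
Since the numbers are unary, $D$ is built in polynomial time.

The idea is that a tower can be completed only after the gains collected so far have reached its level. The arcs between $f_j$ and $b$ allow the towers of task $j$ to be completed in only two batches, and the batch containing $Z_j$ comes at the very end. Before that, the tour can either collect $Uq_j$ early, or collect $Uq_j+p_j$ after checkpoint $r_j$. The first option corresponds to putting $j$ in the cover.

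\begin{lemma}\label{lem:sound}
If $D$ has an admissible tour, then a cover exists.
\end{lemma}
\begin{proof}
At any moment of the tour, the \emph{debt} of a tower is the number of its used loans minus the number of its used repayments. Its \emph{peak} is the moment just after its last loan. By Lemma~\ref{lem:tower}, the debt is non-negative before the peak, equals the height at the peak, and is at least minus the gain afterwards. We order the towers by their peaks.

At a peak, the tour has left $a$ once more than it has entered $a$. Only $K-1$ arcs entering $a$ are not repayments. Therefore,
\begin{equation}\label{eq:debt}
\text{at each peak, the total debt of all towers is at most } K.
\end{equation}
Since the height of a tower is $K$ plus its level, it follows that
\begin{equation}\label{eq:level}
\text{the level of a tower is at most the total gain of the earlier towers.}
\end{equation}

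The towers belonging to tasks have total gain $W-1$. By~\eqref{eq:level}, a tower of level at least $iW$ is thus preceded by at least $i$ checkpoints. Hence the checkpoints come in the order $Q_1,\dots,Q_{m+1}$. Moreover, $A_j$ comes after $Q_{l_j-1}$ (if $l_j>1$), $B_j$ comes after $Q_{r_j}$, and $Z_j$ comes after $Q_{m+1}$. We show that
\[
S=\{j\in J\mid A_j\text{ comes before }Q_{r_j}\}
\]
is a cover.

\emph{Demands.} Let $i\le m$, and suppose that $A_j$ comes before $Q_i$. Then $l_j\le i$. Either $r_j<i$, or else $i\le r_j$ and $j\in S$. Applying~\eqref{eq:level} to $Q_i$ gives
\[
U(R_i+d_i)\le U\Bigl(R_i+\sum_{j\in S:\ l_j\le i\le r_j}q_j\Bigr)+p^*.
\]
As $p^*<U$ and all numbers are integers, the demand $d_i$ is met.

\emph{Budget.} We claim that $B_j$ comes after $Q_{m+1}$ for each $j\in S$. Otherwise the towers
\[
A_j,\quad Q_{r_j},\quad B_j,\quad Q_{m+1},\quad Z_j
\]
come in this order. Let $h$ be the number of used arcs $(f_j,b)$ minus the number of used arcs $(b,f_j)$. Let $\Delta$ be the total debt of the three towers of $j$, and let $X$ consist of $f_j$ and their new nodes. Counting entries into $X$ and exits from $X$ shows that $h=\Delta-1$ when the tour is in $X$, and $h=\Delta$ otherwise.

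At the peak of a tower of $j$ we have $\Delta\ge K-\Gamma$, so $h\ge K-\Gamma-1$. At the peak of a checkpoint, that checkpoint has debt at least $K$, and the other towers outside $X$ have total debt at least $-\Gamma$. Then~\eqref{eq:debt} gives $h=\Delta\le\Gamma$. Initially $h=0$. Thus $h$ rises by at least $K-2\Gamma-1$ in each of three disjoint periods. This takes at least $3(K-2\Gamma-1)$ arcs $(f_j,b)$. By the choice of $K$, this number is $2(K+\Gamma)+1$, one more than $D$ has. The claim follows.

Now~\eqref{eq:level}, applied to $Q_{m+1}$, gives $p^*-\bar p\le\sum_{j\notin S}p_j$. That is, $\sum_{j\in S}p_j\le\bar p$.
\end{proof}

\begin{lemma}\label{lem:complete}
If a cover exists, then $D$ has an admissible tour.
\end{lemma}
\begin{proof}
Let $S$ be a cover. We first order the towers. For $i=1,\dots,m+1$, list the pair $A_j,B_j$ for each $j\notin S$ with $r_j=i-1$, then $A_j$ for each $j\in S$ with $l_j=i$, and then $Q_i$. After $Q_{m+1}$, list the remaining towers task by task. The towers of each task form at most two \emph{batches} of consecutive towers.

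This order satisfies~\eqref{eq:level}. For the towers of the tasks, the gains of the earlier checkpoints suffice. The tower $Q_i$ is preceded by all $A_j$ with $r_j<i$, and by all $A_j$ with $j\in S$ and $l_j\le i\le r_j$. This suffices for $i\le m$. The tower $Q_{m+1}$ is also preceded by all $B_j$ with $j\notin S$, whose gains add up to at least $p^*-\bar p$.

Next we make two lists of arcs. The first contains the arcs leaving $a$: the loans, tower by tower and by increasing index, followed by the arcs $(a,b)$. The second contains the arcs entering $a$: the arcs $(b,a)$, followed by the repayments, tower by tower and by decreasing index. The lists have the same length. Consider a tower whose predecessors have total height $H$ and total gain $\gamma$. Its first repayment has position $H+K+\gamma$. By~\eqref{eq:level}, its last loan has at most this position.

The tour consists of \emph{rounds}. Round $k$ leaves $a$ by the $k$th arc of the first list and returns by the $k$th arc of the second. In between, it goes to the foot of the tower of the former arc, then to the foot of the tower of the latter arc, and then to the tail of the latter arc. For the arcs between $a$ and $b$, the foot is taken to be $b$. The move between the two feet follows the simple path in the star with centre $b$ and leaves $f_j$.

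By Definition~\ref{def:tower}, the rounds use each arc of each tower exactly once. A round visits the node $v_i$ of a tower only if it uses a loan or a repayment of that tower with index at least $i$. For $i>g$, the first such round begins with loan $i$. For every $i$, the last such round ends with repayment $i$. So all marks are respected.

It remains to count the arcs between $f_j$ and $b$. A round needs an arc $(f_j,b)$ only if it begins with a loan of task $j$ and does not end with a repayment of task $j$. Consider a batch of total height $x$, whose predecessors have total height $H$ and total gain $\gamma$. Its loans occupy the positions $H+1,\dots,H+x$. Its repayments occupy at least $x$ consecutive positions, starting from $H+K+\gamma$. So the batch needs fewer than $K+\Gamma$ arcs $(f_j,b)$, and $D$ has enough of them for two batches.

Task $j$ has $Uq_j+p_j$ more repayments than loans. Hence the rounds use that many more arcs $(b,f_j)$ than arcs $(f_j,b)$, and equally many arcs are left in the two directions. We insert them as cycles $b,f_j,b$ at some visit of $b$. This affects no mark and completes the tour.
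\end{proof}

\subsection{Putting It All Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(1) By Fact~\ref{fact:ufp} and Lemmas~\ref{lem:lanes}, \ref{lem:sound} and~\ref{lem:complete}, it is $\NP$-hard to decide whether $\R(D)$ has a feasible ride of cost at most $3M$. Let $G$ be the graph of $\R(D)$.

Working from $v_n$ towards the foot, we can build each tower from lanes by series and parallel compositions, with its foot and $a$ as terminals. A task consists of parallel lanes between $b$ and $f_j$, in series with three parallel towers. The graph $G$ is the parallel composition of the tasks, the checkpoints, and the lanes between $b$ and $a$. So $G$ is two-terminal series-parallel, and its treewidth is $2$.

For a path decomposition, go through the towers task by task, using the bags $\{a,b,v_0,v_{i-1},v_i\}$ for $i=1,\dots,n$; treat the checkpoints in the same way. For each lane, repeat a bag containing its ends and add its two inner nodes. Each bag has at most $7$ nodes.

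\smallskip
(2) Build $G$ from single edges by binary compositions. After each parallel composition, attach a pendant edge of weight $0$ to each terminal, and take the two new nodes as the terminals. Terminals then always have degree $1$. The result $G'$ is thus series-parallel with maximum degree $3$.

Each node $v$ of $G$ has become a tree $T_v$ of weight $0$, and the other edges of $G'$ are those of $G$. Keep each request on its edge, and start and end the ride at a fixed node of $T_a$. Contracting the trees turns a feasible ride in $G'$ into a feasible ride in $G$ of the same cost. Conversely, a feasible ride in $G$ lifts to $G'$ at the same cost, by visiting all of $T_v$ at each visit of $v$.

\smallskip
(3) Replace each tower by a \emph{flat} tower with the same height $x$, gain $g$ and foot $v_0$. It has just two new nodes, $y$ and $z$. There are $x$ loans $(a,y)$ and $x$ arcs $(y,v_0)$. There are $x+g$ arcs $(v_0,z)$ and $x+g$ repayments $(z,a)$. One arc $e=(y,v_0)$ is closing, one arc $e'=(v_0,z)$ is opening, and the other arcs are unmarked. An admissible tour is now also required to use $e$ before $e'$.

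To enforce this, join an inner node of the lane of $e$ to an inner node of the lane of $e'$ by an edge of weight $3M+1$. Put on this edge a request directed towards the lane of $e'$. A ride of cost at most $3M$ cannot use the new edges, so Lemma~\ref{lem:lanes} still holds.

All loans precede $e$ and all repayments follow $e'$. Thus the conclusion of Lemma~\ref{lem:tower} holds, and the proof of Lemma~\ref{lem:sound} is unchanged. In the proof of Lemma~\ref{lem:complete}, use $e$ in the round of the last loan and $e'$ in the round of the first repayment. This respects both marks, and $e$ precedes $e'$.

Finally, delete $a$ and $b$, then the nodes $f_j$, and then $y$ and $z$ in each tower. What remains consists of paths with at most four nodes, which have treedepth at most $3$. So the treedepth is at most $2+1+2+3=8$.
\end{proof}

The digraph $D$ is always connected and balanced. Hence, in case (1), a shortest closed walk through all nodes costs exactly $3M$. It is therefore $\NP$-hard even to decide whether the order imposed by the requests causes any extra cost.

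\section{Optimal Rides on Graphs with Bounded Bonds}\label{sec:bond}

The reduction relies on many parallel lanes, and hence on large bonds. We now show that without large bonds the problem is easy.

\begin{theorem}\label{thm:bond}
There is a function $f$ such that an optimal ride for a local scenario on $G=(V,E,w)$ can be computed in time $f(\bond(G))\cdot(|V|+|E|+|\C|)$.
\end{theorem}

\subsection{Pieces and Plans}

A \emph{piece} $P$ is a connected weighted graph with a set of requests and two distinct \emph{terminals}, left and right. Let $d(P)$ be the distance between the terminals in $P$. A \emph{plan} for $P$ is a possibly empty sequence of rides in $P$, each starting and ending at terminals, such that writing the rides one after another gives a node sequence satisfying all requests of $P$. Each ride has a letter in $\{\LL,\LR,\RL,\RR\}$, which records its first and last terminal. The \emph{type} of the plan is the word formed by these letters.

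The \emph{surplus} of a ride is its cost minus the distance in $P$ between its ends. The surplus of a plan is the sum over its rides. Let $\psi_P(\tau)$ be the minimum surplus of a plan of type $\tau$, or $\infty$ if there is none. Shortest rides can be inserted into a plan without changing its surplus. Therefore,
\begin{equation}\label{eq:mono}
\psi_P(\tau)\le\psi_P(\sigma)\qquad\text{whenever $\sigma$ is a subsequence of $\tau$.}
\end{equation}

\begin{definition}
Let $c\ge1$. A piece $P$ has \emph{order} $c$ if every word $\tau$ has a subsequence $\sigma$ of length at most $c$ with $\psi_P(\sigma)=\psi_P(\tau)$. Its \emph{table} then consists of $d(P)$ and of the values $\psi_P(\sigma)$ with $|\sigma|\le c$.
\end{definition}

By~\eqref{eq:mono}, the table determines $\psi_P(\tau)$ for every $\tau$: take the minimum over the short subsequences.

A single edge has order $4$. Indeed, it suffices to keep the rides containing the first and the last occurrence of each endpoint. Its table is computed in constant time, since no ride needs more than four nodes.

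When pieces are substituted for edges, they are attached by their terminals and they keep their requests.

\begin{lemma}\label{lem:small}
Let $S$ be a connected graph with $q$ edges and two terminals. Let $P$ be obtained by substituting a piece of order $c$ for each edge of $S$. Then $P$ has order $qc$. Its table can be computed from those of the substituted pieces in time depending only on $q$ and $c$.
\end{lemma}
\begin{proof}
Take a plan of type $\tau$ with minimum surplus; if there is none, the empty subsequence will do. Cut its rides into segments at all visits to nodes of $S$. At each such visit, also insert a one-node segment for each substituted piece having that node as a terminal. The segments of a substituted piece $Q$ then form a plan for $Q$, of some type $\tau_Q$.

Choose a subsequence $\sigma_Q$ of $\tau_Q$ with $|\sigma_Q|\le c$ and $\psi_Q(\sigma_Q)=\psi_Q(\tau_Q)$. Replace the segments at the positions of $\sigma_Q$ by a best plan of type $\sigma_Q$, and call them \emph{essential}. Replace the other segments by shortest rides in $Q$. The cost does not increase, and the essential segments alone satisfy the requests of $Q$.

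After doing this for every $Q$, delete the rides that contain no essential segment. At most $qc$ rides remain, and they form a plan. The surplus has not increased, because no ride has negative surplus. With~\eqref{eq:mono}, this proves the bound on the order.

The same argument shows how to compute the table. Enumerate all sequences of at most $qc$ pairs, each made of a piece and a letter, and all ways to distribute them in order among the rides. Obtain the cost of the essential segments from the given tables. Join them by shortest paths in $S$, where the edge replaced by $Q$ has length $d(Q)$.
\end{proof}

\subsection{Chains of Arbitrary Length}

The bound in Lemma~\ref{lem:small} depends on the number of substituted pieces. The main step is to remove this dependence when $S$ is a path.

\begin{lemma}\label{lem:chain}
Let $P$ be the series composition of pieces $P_1,\dots,P_m$ of order $c$. Then $P$ has order $9c^2\,49^c$. For fixed $c$, its table can be computed from those of $P_1,\dots,P_m$ in time $O(m)$.
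\end{lemma}
\begin{proof}
Let $x_{j-1}$ and $x_j$ be the left and the right terminal of $P_j$. Fix a word $\tau$, and call its positions \emph{slots}. Slots with letter $\LL$ or $\RR$ are \emph{loops}.

\smallskip
\emph{A formula for $\psi_P$.} A \emph{layout} assigns to each $\LL$ slot a non-empty initial interval of $x_0,\dots,x_m$, and to each $\RR$ slot a non-empty final interval. A loop \emph{passes} $P_j$ if its interval contains both terminals of $P_j$. It \emph{touches} $P_j$ if its interval contains exactly one. Each slot \emph{supplies} a word to $P_j$ as follows:
\begin{itemize}
\item an $\LR$ or $\RL$ slot supplies its own letter;
\item an $\LL$ slot supplies $\LL,\LR,\RL$ if it passes $P_j$, and $\LL$ if it touches $P_j$;
\item an $\RR$ slot supplies $\RR,\RL,\LR$ if it passes $P_j$, and $\RR$ if it touches $P_j$.
\end{itemize}
In the remaining cases it supplies nothing. Let $\tau^j$ be the concatenation of the words supplied to $P_j$, in the order of the slots. Let $\lambda_j$ and $\rho_j$ be the numbers of $\LL$ slots and of $\RR$ slots that pass $P_j$. We claim that
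\begin{equation}\label{eq:layout}
\psi_P(\tau)=\min_{\text{layouts}}\ \sum_{j=1}^m\Bigl(\psi_{P_j}(\tau^j)+2(\lambda_j+\rho_j)\,d(P_j)\Bigr).
\end{equation}

Given a plan for $P$, assign to each loop the set of nodes $x_j$ that it visits. A ride that leaves $P_j$ can come back only through the same terminal. So its part inside $P_j$ is a single ride, or is empty. If a loop passes $P_j$, split this part at a visit to the opposite terminal, and put a one-node ride in front. We obtain a plan of type $\tau^j$ for each $P_j$.

Conversely, such plans can be joined slot by slot. For an $\LL$ slot, go from left to right, performing the supplied $\LL$ and $\LR$ rides of each piece, and return along the $\RL$ rides. An $\RR$ slot is symmetric, and for the other slots we just concatenate. In both directions the surpluses are related as in~\eqref{eq:layout}, because $d(P)=\sum_jd(P_j)$.

For $\tau$ of bounded length, \eqref{eq:layout} is evaluated in time $O(m)$ by dynamic programming along the chain. The state at $x_j$ is the set of loops whose interval contains $x_j$. It remains to bound the order.

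\smallskip
\emph{Patterns.} Fix an optimal layout for $\tau$. Since $P_j$ has order $c$, there is a set $E_j$ of at most $c$ slots, each supplying a non-empty word to $P_j$, whose supplies alone attain the value $\psi_{P_j}(\tau^j)$. The \emph{pattern} of $j$ is the sequence of these supplies. Six non-empty words can be supplied, so there are at most $N=7^c$ patterns.

We shall mark a bounded number of slots, possibly exchange intervals between loops with the same letter, and delete all unmarked slots. These operations increase no $\lambda_j$ and no $\rho_j$. Each index $j$ will have a \emph{representative} $j^*$ with the same pattern, such that:
\begin{itemize}
\item[$(*)$] every slot in $E_{j^*}$ is marked, and its new supply to $P_j$ contains its old supply to $P_{j^*}$ as a subsequence.
\end{itemize}
By~\eqref{eq:mono}, no term of~\eqref{eq:layout} then increases. So the marked slots form the required subsequence of $\tau$.

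Supplies are monotone in three ways. The supply of an $\LL$ slot can only grow when $j$ decreases. That of an $\RR$ slot can only grow when $j$ increases. All supplies of a loop can only grow when its interval is enlarged. Put $T=2cN$. There are two cases.

\smallskip
\emph{Case 1: some index $j_0$ has $\lambda_{j_0}<T$ and $\rho_{j_0}<T$.} An $\LL$ slot supplies something to a piece to the right of $P_{j_0}$ only if it passes $P_{j_0}$. Its supply changes at most twice as $j$ grows. Hence the indices $j>j_0$ split into at most $2T$ ranges, on each of which the supplies of all $\LL$ slots are constant. Let $j^*$ be the smallest index in the range of $j$ having the pattern of $j$. Treat the indices $j<j_0$ symmetrically, and let $j_0$ represent itself.

Mark the sets $E_{j^*}$ and change no interval. Condition $(*)$ follows from monotonicity. The number of marked slots is at most $c(4TN+1)\le9c^2N^2$.

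\smallskip
\emph{Case 2: every index $j$ has $\lambda_j\ge T$ or $\rho_j\ge T$.} Let $J_1=\{j\mid\rho_j\ge T\}$, and let $J_2$ contain the other indices. For $j\in J_1$, let $j^*$ be the largest index of $J_1$ having the pattern of $j$. For $j\in J_2$, let $j^*$ be the smallest such index of $J_2$. Mark the sets $E_{j^*}$. At most $2cN=T$ slots are marked.

Suppose that $J_1\ne\emptyset$, and select the $T$ slots with letter $\RR$ that have the largest intervals. They pass $P_j$ for all $j\in J_1$. Exchange the interval of each marked, unselected $\RR$ slot with that of a different unmarked, selected slot. There are enough of the latter, because at most $T$ slots are marked. Now every marked $\RR$ slot passes $P_j$ for all $j\in J_1$. If $J_2\ne\emptyset$, do the same with the $\LL$ slots and $J_2$. No interval of a marked slot has shrunk.

Let $j\in J_1$. The $\RR$ slots of $E_{j^*}$ now pass $P_j$, so their supply is the largest possible. The $\LL$ slots of $E_{j^*}$ satisfy $(*)$ by monotonicity, since $j\le j^*$. The other slots have constant supplies. Thus $(*)$ holds for $j$. The argument for $J_2$ is symmetric.
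\end{proof}

\subsection{The Algorithm and Its Running Time}

We use two classical facts.

\begin{fact}[triconnected components~\cite{HT}]\label{fact:spqr}
A $2$-connected graph $H$ with at least three edges can be decomposed in linear time into a tree of \emph{skeletons} of linear total size. Each skeleton is a minor of $H$, and it is a cycle, a bundle with at least three edges, or a simple $3$-connected graph. No two cycles are adjacent in the tree. Adjacent skeletons share one virtual edge. Gluing them along these edges and deleting the virtual edges gives $H$.
\end{fact}

\begin{fact}[\cite{OOT}]\label{fact:oot}
For each $k\ge3$, every sufficiently large simple $3$-connected graph has as a minor the wheel with $k$ spokes or $K_{3,k}$. In particular, it has a bond with at least $k$ edges.
\end{fact}

Root the tree of skeletons at the one containing a chosen edge $e$ of $H$. The \emph{parent edge} of a skeleton is the virtual edge shared with its parent, or $e$ for the root. Each skeleton defines a piece: delete its parent edge, take the ends of that edge as terminals, and substitute the pieces of the children for the other virtual edges. The piece of the root is $H-e$. Algorithm~\ref{alg:main} computes the tables of these pieces.

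\begin{algorithm}[t]
\SetKwInput{KwData}{Input}\SetKwInput{KwResult}{Output}
\KwData{A local scenario $\R$;}
\KwResult{An optimal ride for $\R$;}
\For{each block $B$, with start $s$ and end $t$ in $\R_B$}{
  assign each request of $\R_B$ to an edge of $B$ containing its nodes\;
  let $t'=t$ if $t\ne s$, and let $t'$ be any other node of $B$ otherwise\;
  regard $B$ as a piece with left terminal $s$ and right terminal $t'$\;
  unless $B$ is one edge, add a new edge $e=\{s,t'\}$ and decompose $B+e$, rooted at $e$\;
  compute the tables bottom-up, by Lemma~\ref{lem:chain} for cycles and Lemma~\ref{lem:small} for other skeletons\;
  recover a best plan for $B$ of type $\LR$ if $t\ne s$, and of type $\LL$ otherwise\;
}
\Return{the ride obtained from these plans by Lemma~\ref{lem:blocks}}\;
\caption{\textsc{RideByPieces}}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:bond}]
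A plan for $B$ of the chosen one-letter type is exactly a feasible ride for $\R_B$. So the algorithm is correct by Lemmas~\ref{lem:blocks}, \ref{lem:small} and~\ref{lem:chain}. Let $k=\bond(G)$, and consider a block $B$ that is not a single edge. We show that all orders are bounded in terms of $k$.

First, $\bond(B+e)\le2k$. If a bond contains $e$, its other edges form a bond of $B$. Otherwise, deleting $e$ splits one of its sides into at most two components, and the edges leaving each component form a bond of $B$. By Facts~\ref{fact:spqr} and~\ref{fact:oot}, every skeleton that is not a cycle therefore has size bounded in terms of $k$.

Second, we bound the depth of the tree. For a piece $P$, let $\beta(P)\ge1$ be the largest size of a bond of $P$ that separates its terminals. Let $Q$ be the piece of a child of the skeleton of $P$. Any two edges of a $2$-connected graph, or of a bundle, lie in a common bond. Take a bond of the skeleton containing the parent edge and the edge of $Q$. Remove the parent edge, and replace each other edge of the bond by a largest bond separating the terminals of its piece. The result is a bond of $P$ that separates its terminals. Hence $\beta(P)\ge\beta(Q)$.

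If the skeleton is not a cycle, each of its bonds has at least three edges, and then $\beta(P)\ge\beta(Q)+1$. Since $\beta(B)\le k$ and no two cycles are adjacent, a path from the root contains at most $2k+1$ skeletons.

Starting from order $4$, we thus apply Lemmas~\ref{lem:small} and~\ref{lem:chain} on at most $2k+1$ levels. All orders are bounded in terms of $k$. For fixed $k$, each skeleton is processed in time linear in its size. The recovered plan has a bounded number of shortest-path connections in each piece. So it too has linear size, and it is written out in linear time.
\end{proof}

\subsection{The Frontier of Tractability}

Trees, paths and cycles have bonds of size at most $2$. Theorems~\ref{thm:hard} and~\ref{thm:bond} thus give a complete answer in terms of treewidth and degree.

\begin{corollary}
Local scenarios on weighted graphs of treewidth at most $k$ and maximum degree at most $\delta$ can be solved in linear time if $k\le1$ or $\delta\le2$. In all other cases the problem is $\NP$-hard.
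\end{corollary}

One may ask whether another notion of width could take the place of treewidth. The next definition isolates two properties that the usual notions share.

\begin{definition}\label{def:width}
A \emph{width measure} is a function $\mu$ from connected graphs, with parallel edges allowed, to the natural numbers, such that:
\begin{enumerate}
\item[(i)] $\mu$ does not increase when passing to a connected minor;
\item[(ii)] for each $k$ there is a $k'$ such that simultaneously substituting graphs with $\mu\le k$ for any edges of a graph with $\mu\le k$ gives a graph with $\mu\le k'$.
\end{enumerate}
\end{definition}

Treewidth, pathwidth, treedepth and $\bond$ are width measures. For them one can take $k'$ equal to $k+2$, $2k+1$, $2k$ and $\max\{k^2,2k\}$, respectively.

\begin{theorem}\label{thm:dichotomy}
Let $\mu$ be a width measure. If, for every $k$, the graphs with $\mu\le k$ have bonds of bounded size, then local scenarios with $\mu(G)\le k$ can be solved in linear time for each fixed $k$. Otherwise, there is a $k$ for which computing an optimal ride is $\NP$-hard on local scenarios with $\mu(G)\le k$.
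\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:bond}. In the other case, by (i), $\mu$ is bounded on bundles. We show that it is then bounded on the graphs built for Theorem~\ref{thm:hard}(3).

Let $F$ be the following fixed graph. It contains the nodes $a,v_0,y,z$ of a flat tower, the lanes of $e$ and $e'$, and the edge joining these lanes. It also has the four edges $\{a,y\}$, $\{y,v_0\}$, $\{v_0,z\}$ and $\{z,a\}$. Start from a bundle between $a$ and $b$, and perform five rounds of substitution:
\begin{enumerate}
\item for each task $j$, replace one edge by the path $b,f_j,a$;
\item replace the edges of these paths by bundles;
\item for each tower, replace one edge between its foot and $a$ by $F$;
\item in each copy of $F$, replace the four listed edges by bundles;
\item replace each edge that stands for an arc of $D$ by a lane.
\end{enumerate}
With suitable bundle sizes, this produces the graph of the reduction. Only bundles and three fixed graphs are used. Five applications of (ii) bound $\mu$ by a constant.
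\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Ride Sharing.} The closest work is that of Fanelli and Greco~\cite{FG}, from which the model and the question are taken. Figure~\ref{tab:summary} compares their results with ours. For a vehicle of unit capacity, Chen, Shi and Xu~\cite{CSX} give an efficient algorithm on the subdivisions of any fixed graph. When the order of the visits is free, bounded treewidth suffices for tractability. This is known for the traveling salesman problem~\cite{BCKN}, for waypoint routing~\cite{SS}, and for uncapacitated vehicle routing~\cite{DFF}.

\begin{figure}[h]\centering\small
\begin{tabular}{|l||c|c|}
\hline
 & \emph{arbitrary requests} & \emph{local scenarios}\\ \hline\hline
\textbf{paths and cycles} & polynomial~\cite{FG} & linear\\
\textbf{trees} & $\NP$-hard~\cite{FG} & linear\\
\textbf{bounded bonds} & $\NP$-hard~\cite{FG} & linear\\
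\textbf{treewidth at most 2} & $\NP$-hard~\cite{FG} & $\NP$-hard\\ \hline
\end{tabular}
\caption{Ride sharing with unlimited capacity. The last column is proved in this paper.}\label{tab:summary}
\end{figure}

\paragraph{Ordering Constraints.} Beisegel et al.~\cite{BKKRS} prove that finding a Hamiltonian path that extends a given partial order is $\NP$-hard on graphs of bounded pathwidth. Their constraints need not follow the edges of the graph. Warmuth and Haussler~\cite{WH} and Amarilli and Paperman~\cite{AP} show that it is hard to interleave given words into a prescribed periodic pattern. Our alternation of loans and repayments is in the same spirit. In those problems the order within each word is part of the input, whereas here it has to be produced by Lemma~\ref{lem:tower}. Limiting the number of batches of a task is an idea from scheduling with set-ups~\cite{BD}. If only closing arcs are prescribed, admissible tours are easy to find through the classical correspondence between Euler tours and trees of last exits~\cite{AB}. Section~\ref{sec:hard} shows that prescribing first entries as well makes the question $\NP$-complete.

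\paragraph{Graph Decompositions.} Another routing problem that is hard at treewidth $2$ is the edge-disjoint paths problem~\cite{NVZ}, where the terminal pairs are not required to be adjacent. Our algorithm follows the standard scheme of dynamic programming over triconnected components~\cite{HT}. Describing a word by its short subsequences goes back to Simon~\cite{Simon}. The new ingredient is Lemma~\ref{lem:chain}, whose bound does not depend on the length of the chain.

\section{Conclusion}\label{sec:conclusion}

Restricting the requests to edges makes ride sharing easy on trees, but not on graphs of treewidth $2$. Unless $\mathbf{P}=\NP$, the largest bond is the most general width measure, in the sense of Definition~\ref{def:width}, for which every fixed bound makes local scenarios tractable.

The dichotomy concerns width measures, and it does not classify every individual class of graphs. In particular, the complexity on outerplanar graphs remains open: they have large bonds, but they cannot contain many parallel lanes. Our reduction also gives no constant gap, so we do not know whether local scenarios admit a polynomial-time approximation scheme on graphs of bounded treewidth. Finally, the function $f$ in Theorem~\ref{thm:bond} grows very quickly, and it would be useful to reduce it.

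\begin{thebibliography}{99}\small
\bibitem{AB} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28, 1951.
\bibitem{AP} A. Amarilli and C. Paperman. Topological sorting with regular constraints. In \emph{Proc. ICALP}, 2018.
\bibitem{BKKRS} J. Beisegel, K. Klost, K. Knorr, F. Ratajczak, and R. Scheffler. A graph width perspective on partially ordered Hamiltonian paths. Preprint, 2025.
\bibitem{BCKN} H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. \emph{Information and Computation} 243, 2015.
\bibitem{BSW} P. Bonsma, J. Schulz, and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. \emph{SIAM Journal on Computing} 43(2), 2014.
\bibitem{BD} J. Bruno and P. Downey. Complexity of task sequencing with deadlines, set-up times and changeover costs. \emph{SIAM Journal on Computing} 7(4), 1978.
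\bibitem{CSX} Y. Chen, K. Shi, and C. Xu. An optimal algorithm for the stacker crane problem on fixed topologies. arXiv:2410.06764, 2024.
\bibitem{CWMX} M. Chrobak, G. J. Woeginger, K. Makino, and H. Xu. Caching is hard---even in the fault model. \emph{Algorithmica} 63(4), 2012.
\bibitem{DFF} M. D\"oring, J. Fehse, T. Friedrich, P. Marten, N. Mohrin, K. Simonov, F. Soheil, J. Timm, and S. Verma. Parameterized complexity of vehicle routing. arXiv:2509.10361, 2025.
\bibitem{FG} A. Fanelli and G. Greco. Ride sharing with a vehicle of unlimited capacity. arXiv:1507.02414, 2015.
\bibitem{HT} J. E. Hopcroft and R. E. Tarjan. Dividing a graph into triconnected components. \emph{SIAM Journal on Computing} 2(3), 1973.
\bibitem{NVZ} T. Nishizeki, J. Vygen, and X. Zhou. The edge-disjoint paths problem is NP-complete for series-parallel graphs. \emph{Discrete Applied Mathematics} 115, 2001.
\bibitem{OOT} B. Oporowski, J. Oxley, and R. Thomas. Typical subgraphs of 3- and 4-connected graphs. \emph{Journal of Combinatorial Theory, Series B} 57(2), 1993.
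\bibitem{SS} \v{S}. Schierreich and O. Such\'y. Waypoint routing on bounded treewidth graphs. \emph{Information Processing Letters} 173, 2022.
\bibitem{Simon} I. Simon. Piecewise testable events. In \emph{Automata Theory and Formal Languages}, LNCS 33, 1975.
\bibitem{WH} M. K. Warmuth and D. Haussler. On the complexity of iterated shuffle. \emph{Journal of Computer and System Sciences} 28(3), 1984.
\end{thebibliography}

\end{document}
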